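# Number and Lifetime of Metastable States for Langevin Dynamics in the Nonconvex Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Chatterji, Abbasi-Yadkori, Bartlett and Jordan bounded the convergence time of Langevin dynamics by $e^{cLR^2}$ times a polynomial, for potentials that are $L$-smooth and $m$-strongly convex at distances beyond $R$. We ask how far the exponential factor can be reduced once the slowest modes are discarded. Let $\ell=(1-m/L)R$. Up to polynomial factors that do not involve the dimension, the smallest possible $N$-th eigenvalue of the generator is $LNe^{-L\ell^2/16}$ for all $2\le N\le e^{L\ell^2/144}$. The largest possible number of exponentially slow modes lies between $e^{(1/16-o(1))L\ell^2}$ and $e^{L\ell^2/8}$. When $L$ bounds the curvature only from above, we determine the smallest $N$-th eigenvalue for every $N$. Its exponent is the reliability function of the infinite-bandwidth Gaussian channel of capacity $L\ell^2/4$.

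## 1 Introduction

Consider a target distribution
$$p^*(x)\propto \exp(-U(x)),\qquad x\in\mathbb R^d,$$
whose potential is $L$-smooth and is $m$-strongly convex between any two points more than $R$ apart. The *overdamped Langevin diffusion* for this target is
$$dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dB_t. \tag{1}$$
The *underdamped Langevin diffusion* with friction $\gamma>0$ is
$$dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla U(x_t)\,dt+\sqrt{2\gamma}\,dB_t. \tag{2}$$

Cheng et al. (2018) showed that discretizations of both processes sample from $p^*$ in $e^{cLR^2}$ times polynomially many steps. They attribute the exponential factor to the possibility of many deep wells. This leaves open how many wells there can be, and how deep they can be at the same time.

The answer decides how far their guarantee can be improved. A double well already forces an exponential factor, but it has only one slow mode, which is handled by starting chains on both sides. The relevant object is therefore the whole spectrum $0=\lambda_1<\lambda_2\le\cdots$ of $-\Delta+\nabla U\cdot\nabla$. Chains started from about $N$ samples of the target converge on the time scale $1/\lambda_N$.

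We construct potentials with as many long-lived states as possible, and prove a converse that holds in every dimension. Theorems 2 and 3 give the following picture.

**Theorem 1 (informal).** *Let $\ell=(1-m/L)R$, and ignore factors polynomial in $L\ell^2$ and $L/m$.*

- *Under the assumptions of Cheng et al., the smallest possible value of $\lambda_N/L$ is $Ne^{-L\ell^2/16}$ for $2\le N\le e^{L\ell^2/144}$. Exponentially small eigenvalues can persist until $\log N\approx L\ell^2/16$, and never beyond $\log N=L\ell^2/8$.*
- *If $L$ bounds the curvature only from above, the smallest possible value is $e^{-E(\log N)}$ for every $N\ge2$. Here $E$ is the function (4) with $C=L\ell^2/4$.*

Thus, over an exponentially long range, the number of metastable states times their lifetime is at most $e^{L\ell^2/16}$, and this product is attained.

**Related work:** The case $N=2$ is classical. Reflection coupling bounds the spectral gap (Chen and Wang, 1997; Eberle, 2016), and double wells show that the bound has the right exponent. Later work under such assumptions gives log-Sobolev inequalities (Ma et al., 2019; arXiv:2612.47142), global contraction for (2) (Schuh, 2022), and sharp exponents for projected Langevin Monte Carlo (arXiv:2612.19641). These results control the slowest mode. Chak (2024) proves query lower bounds for a related class when the radius is of order $\sqrt d$.

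For higher eigenvalues, low-temperature asymptotics (Bovier et al., 2005) fix the potential, and hence the number of wells. Comparison through Lipschitz transport maps (Milman, 2018) loses the same factor on every eigenvalue. Heat-kernel bounds from two-point Harnack inequalities (Gong and Wang, 2001) can count slow modes, but do not give the trade-off above. A mixture of $k$ rapidly mixing components has at most $k$ slow modes (Ge et al., 2018), and Koehler et al. (2024) use this to analyze initialization from data. Our converse needs no decomposition. It applies to Gaussian mixtures with arbitrarily many components.

The proofs borrow three ideas. The coupling extends the two-particle attraction and change of measure of Arnaudon et al. (2006) to many particles. The resulting coding problem is treated by the sphere-packing and straight-line arguments of Shannon et al. (1967). Eigenfunctions are turned into codewords through the normalized spectral embedding of Lee et al. (2014).

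## 2 Notation, definitions and assumptions

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\Phi$ for the standard normal distribution function, $W_1$ for the 1-Wasserstein distance, and $P_t$ for the semigroup of (1). The letter $c$ denotes a universal constant that may increase from line to line.

### 2.1 Assumptions on the potential

Fix $0<m\le L\le K\le\infty$ and $R>0$.

- **(A1)** The gradient of $U$ is Lipschitz, and for all $x,y$,
$$-K|x-y|^2\le\langle\nabla U(x)-\nabla U(y),x-y\rangle\le L|x-y|^2.$$
- **(A2)** $\nabla U(0)=0$.
- **(A3)** If $|x-y|>R$, then $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2$.

The case $K=L$ is exactly the class of Cheng et al. Set
$$\kappa=\frac Lm,\qquad \ell=\Big(1-\frac mL\Big)R,\qquad \vartheta=\frac{K}{K+L},\qquad C=\frac{\vartheta L\ell^2}{4},\qquad H=2+L\ell^2, \tag{3}$$
with $\vartheta=1$ when $K=\infty$. Up to translation, the class $K=\infty$ contains every mixture of Gaussians with covariance $I/L$ whose means form a set of diameter at most $\ell$.

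Rescaling space by $\sqrt L$ divides all eigenvalues by $L$. **In Sections 4.1 and 4.2 and in the appendix we take $L=1$.**

### 2.2 The reliability function

For $\rho\ge0$ define
$$E_C(\rho)=\max_{0\le s\le1}\Big\{\frac{sC}{1+s}-s\rho\Big\}=\begin{cases}C/2-\rho,&\rho\le C/4,\\ (\sqrt C-\sqrt\rho)^2,& C/4\le\rho\le C,\\ 0,&\rho\ge C.\end{cases} \tag{4}$$
This is the optimal error exponent for sending $e^\rho$ messages over an infinite-bandwidth Gaussian channel of total capacity $C$ (Gallager, 1968, Section 8.2). It is nonincreasing in $\rho$, nondecreasing in $C$, and 1-Lipschitz in each. We also need
$$\widetilde E_C(\rho)=\min\Big\{E_C(\rho),\ \big(\sqrt C-\sqrt{\rho/\vartheta}\big)_+^2\Big\}. \tag{5}$$
We omit the subscript when $C$ is given by (3).

Since $E_C\le C/2$, the second entry in (5) may be truncated at $C/2$. Hence $\widetilde E$ is a Lipschitz function of $(C,\rho,\rho/\vartheta)$, with a universal constant. Direct comparison gives two further facts.

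- If $K=\infty$, then $\widetilde E=E$.
- If $K=L$, then $\widetilde E(\rho)=E(\rho)=C/2-\rho$ for $\rho\le C/18$, and $\widetilde E(\rho)\ge E(2\rho)$ for all $\rho$.

## 3 Potentials with many deep wells

We begin with the examples.

**Theorem 2.** *There is a universal constant $c_0$ with the following property. Let $N\ge2$ and $d\ge c_0H^3$, and suppose that*
$$\varepsilon:=H^{c_0}e^{-\widetilde E(\log N)}\le1.$$
*Then some $U$ on $\mathbb R^d$ satisfies (A1)–(A3) and has $\lambda_N\le L\varepsilon$. For this $U$ there are disjoint sets $S_1,\dots,S_N$ and probability measures $\nu_i$ on $S_i$ such that, for all $i$ and $t$:*

1. *The diffusion (1), started from $\nu_i$, satisfies $\mathbb P(x_t\notin S_i)\le\varepsilon Lt$.*
2. *For every $\gamma$, the diffusion (2), started from $\nu_i\otimes\mathcal N(0,I)$, satisfies $\mathbb P(x_t\notin S_i)\le\varepsilon\sqrt L\,t$.*

The dimension can be polynomial in $L\ell^2$ even when $N$ is exponential. The potential has quadratic wells at the vertices of an almost regular simplex of diameter at most $\ell$. The ridges between them are rounded to curvature at least $-K$.

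There are two ways to leave a well: toward another vertex, or toward the center of the simplex. They give the two entries of (5). The proof is in Appendix A.

## 4 A converse for every potential

The next theorem limits all such constructions.

**Theorem 3.** *For every $d$, every $U$ satisfying (A1)–(A3), and every $N\ge2$,*
$$\lambda_N\ \ge\ \frac{m}{c\,H^{5/2}\log(2\kappa)}\;e^{-E(\log N)}.$$

Theorem 1 follows from Theorems 2 and 3 and the two facts in Section 2.2. When $\varepsilon>1$, the standard Gaussian example suffices: $U=L|x|^2/2$ in dimension $d\ge N$ has $\lambda_N=L$.

To express the result in terms of sampling, let $\hat p_n$ be the empirical measure of $n$ independent draws from $p^*$, and put
$$T(n)=\inf\{t:\ \mathbb E\,\chi^2(\hat p_nP_t\,\|\,p^*)\le1\}.$$

**Corollary 4.** *Every $U$ satisfying (A1)–(A3) has $L\,T(n)\le \mathrm{poly}(d,\kappa,H)\,e^{E(\log n)}$. The potential of Theorem 2 with $N=3n+1$ has $L\,T(n)\ge H^{-c}e^{\widetilde E(\log n)}$.*

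In the class of Cheng et al., the worst-case value of $L\,T(n)$ is therefore $e^{L\ell^2/16}/n$ for $n\le e^{L\ell^2/144}$ and $d\ge c_0H^3$, up to polynomial factors. In this range, exact samples as starting points buy a linear speed-up and no more.

### 4.1 A coupling construction

Theorem 3 rests on a statement about how much the diffusion can remember of its starting point.

**Proposition 5.** *Let $M\ge2$. Let $x_1,\dots,x_M$ have pairwise distances at most $D$, and let $A_1,\dots,A_M$ be disjoint Borel sets. If $T\ge m^{-1}\log(1+D)+(\ell+1)^2$, then*
$$\frac1M\sum_{i=1}^M P_T(x_i,A_i^c)\ \ge\ \frac{e^{-E(\log M)}}{c\,H^{3/2}}.$$

For this proposition and Theorem 3 we may assume $K<\infty$. Indeed, each admissible $U$ satisfies (A1) with some finite $K$, and $E_C$ is monotone in $C$.

Define
$$g(r)=\begin{cases}\min\{Kr,\ \ell-r\},&0\le r\le\ell,\\ -m(r-\ell),&r\ge\ell,\end{cases}\qquad\text{so that}\quad \int_0^\infty g_+=2C.$$
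If $x-y=re$ with $|e|=1$, then
$$-\langle\nabla U(x)-\nabla U(y),e\rangle\le g(r). \tag{6}$$
For $r>R$ this follows from (A3). For $r\le R$, apply (A3) to the pair $y+Re,\,y$ (by continuity), and the upper bound in (A1) to the pair $y+Re,\,x$. This bounds the left side by $R-r-mR=\ell-r$. The lower bound in (A1) supplies $Kr$.

We now steer $M$ particles to a common point along a fixed schedule. Put $T_0=m^{-1}\log(1+D)$ and $\eta=1/(\ell+1)$. Let $r(t)$ solve
$$r(T_0)=\ell+1,\qquad r'=-g_+(r)-\eta.$$
It reaches zero at a time $T_1\le T_0+(\ell+1)^2$. On $[T_0,T_1)$ set $w=2g_+(r)+\eta$. Given a continuous path $\omega$, define $Y^i_0=x_i$ and
$$dY^i_t=-\nabla U(Y^i_t)\,dt+\sqrt2\,\big(d\omega_t-s_i(t)\,dt\big),\qquad s_i(t)=\frac{w(t)}{\sqrt2\,r(t)}\,(Y_t^i-\bar Y_t). \tag{7}$$
Here $\bar Y$ is the average of the particles. Outside $[T_0,T_1)$ we set $w=0$ and $s_i=0$.

**Lemma 6.** *For every $\omega$, the particles coincide from time $T_1$ onward. The functionals $s_i$ are bounded and nonanticipating, and*
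$$|s_i(t)-s_j(t)|\le \frac{w(t)}{\sqrt2},\qquad \int_0^T\frac{w(t)^2}2\,dt\le4C+\frac12.$$

### 4.2 Proof sketch

Let $\mathbb P_i$ be the law under which $\omega-\int s_i\,dt$ is a Brownian motion. Under $\mathbb P_i$, the particle $Y^i$ solves (1) from $x_i$. The common endpoint $Y_T$, however, is the same function of $\omega$ for every $i$.

Guessing $i$ from the endpoint is therefore a way of decoding a message sent through white noise by the signal $s_i$. The signals use feedback, but Lemma 6 bounds their diameter at each instant. By Jung's theorem they lie in a ball smaller than that diameter by a factor $\sqrt2$, which gives capacity $C$. The diameter itself gives the exponent $C/2$ for two messages. Splitting the time interval between these two bounds yields (4).

It remains to obtain codewords from eigenfunctions. Independent samples are typically at distance of order $\sqrt d$, which would put the dimension into $T$. We instead attach Gaussian labels to the spectral embedding, and couple the law associated with each label to one common draw from $p^*$.

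## 5 Discussion

The exponential factor of Cheng et al. cannot be traced to a few slow directions: it survives the removal of exponentially many. Conversely, the number of slow modes is bounded independently of the dimension.

Two questions remain open. For $K=L$ and $C/18<\log N<C$, our bounds do not match. They place the optimal exponent between $\widetilde E(\log N)$ and $E(\log N)$, a gap of at most a factor two in $\log N$. Also, the examples trap both diffusions, but the converse is proved only for (1).

# Appendix

Appendix A proves Theorem 2. Appendix B proves Lemma 6 and Proposition 5. Appendix C deduces Theorem 3. Appendix D verifies that the spectrum is discrete and proves Corollary 4.

## A Proofs for the examples

### A.1 The potential

If $K=\infty$, replace it by $K=H$. The hypothesis $\varepsilon\le1$ forces $\log N\le C$, so this changes $\widetilde E(\log N)$ by at most a constant. We may thus assume $1/2\le\vartheta<1$. Set
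$$a^2=\frac{\ell^2}2-2,\qquad M=2N,\qquad \rho'=\log(Ma),\qquad \tau=\frac{\sqrt{2\rho'}}{\vartheta},\qquad C'=\frac{\vartheta a^2}2.$$
The Lipschitz property of (5) gives
$$E':=\widetilde E_{C'}(\rho')=\min\Big\{E_{C'}(\rho'),\ \frac\vartheta2(a-\tau)_+^2\Big\}\ge\widetilde E(\log N)-c\log H. \tag{8}$$
Taking $c_0$ large, the hypothesis $\varepsilon\le1$ ensures that $a$ exceeds any prescribed constant and that $\tau\le a-3$. In particular $M\le e^{a^2/2}$.

Draw $\xi_1,\dots,\xi_M$ independently from $\mathcal N(0,I_d/d)$ and put $\theta_j=a\xi_j$. Since $d\ge c_0a^6$, Bernstein's inequality and a union bound show that
$$\mathcal G=\big\{|\langle\theta_i,\theta_j\rangle-a^2\delta_{ij}|\le1\ \text{ for all } i,j\big\}$$
has probability at least $0.9$. On $\mathcal G$, the convex hull $\Theta$ of the $\theta_j$ has diameter at most $\ell$. Define
$$V(x)=\max_{\theta\in\Theta}\Big\{\langle\theta,x\rangle-\frac{1-\vartheta}2|\theta|^2\Big\}-\frac{\vartheta a^2}2,\qquad U(x)=\frac{|x|^2}2-V(x).$$

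The function $V$ is the conjugate of a $(1-\vartheta)$-strongly convex function. It is therefore convex, and its gradient takes values in $\Theta$ and is Lipschitz with constant $1/(1-\vartheta)=1+K$. This gives (A1). On $\mathcal G$, for $r=|x-y|>R$,
$$\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge r^2-\ell r\ge mr^2,$$
which is (A3). We obtain (A2) at the end by translating a minimizer to the origin.

The target is proportional to the measure $\mathsf w=e^V\mathcal N(0,I)$. With $z_j=\langle\xi_j,x\rangle$, define the margin
$$q_i(x)=z_i-\max\Big\{\tau,\ \max_{j\ne i}z_j\Big\},$$
and the sets
$$S_i=\{q_i>0\},\qquad S_i^\circ=\{q_i\ge1/a\},\qquad B_i=\{0\le q_i\le1/a\}.$$
The $S_i$ are disjoint. We show that the core $S_i^\circ$ is heavy and the boundary layer $B_i$ is light.

### A.2 Mass of the cores

Work on $\mathcal G$. Taking $\theta=\theta_i$ in the definition of $V$ gives $\mathsf w\ge e^{-1/2}\mathcal N(\theta_i,I)$.

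Under $\mathcal N(\theta_i,I)$, the variable $z_j$ has mean within $1/a$ of $a\delta_{ij}$ and variance at most $1+a^{-2}$. Hence $z_i\ge\tau+1$ with probability at least $0.9$. For $j\ne i$, the event $z_j>\tau$ has probability at most $ce^{-\tau^2/2}\le c/(Ma)$. For large $a$ it follows that
$$\mathsf w(S_i^\circ)\ge1/4. \tag{9}$$

### A.3 Mass of the boundary layers

**Lemma 7.** $\mathbb E[\mathbf 1_{\mathcal G}\,\mathsf w(B_i)]\le ce^{-E'}$.

*Proof.* Call $x$ regular if $\big|d/|x|^2-1\big|\le a^{-2}$ and $z_i\le10a$. Since $V\le\max_j\langle\theta_j,x\rangle$, on $\mathcal G$ we have
$$\mathsf w\le e^{(a^2+1)/2}\sum_j\mathcal N(\theta_j,I).$$
Each Gaussian in this sum gives mass at most $e^{-10a^2}$ to the irregular points, because $d\ge c_0a^6$. Their total $\mathsf w$-mass is thus at most $e^{-a^2}\le e^{-E'}$.

For regular points we bound $V$ by a sum over the $z_j$. Write $\theta=\sum_j\beta_j\theta_j$ with $\beta$ a probability vector. On $\mathcal G$ we have $|\theta|^2\ge a^2\sum_j\beta_j^2-1$. For any real $s$,
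$$\langle\theta,x\rangle=a\vartheta s+\sum_ja\beta_j(z_j-\vartheta s).$$
Maximizing over each $\beta_j\ge0$ separately gives
$$V(x)\le\frac12+a\vartheta s-\frac{\vartheta a^2}2+\sum_j\frac{(z_j-\vartheta s)_+^2}{2(1-\vartheta)}. \tag{10}$$

We apply (10) with $s=z_i$. On $B_i$ we have $s\ge\tau$ and $z_j\le s$ for all $j$. Moreover, either $s\le\tau+1/a$, or $z_j\ge s-1/a$ for some $j\ne i$.

Now fix $x$ of regular norm, drop the indicator of $\mathcal G$, and average the exponential of (10) over the $\xi_j$. The $z_j$ are independent $\mathcal N(0,|x|^2/d)$ variables, with density at most $ce^{-z^2/2}$ on $[0,10a]$. Put
$$u_s(z)=\frac{z^2}2-\frac{(z-\vartheta s)_+^2}{2(1-\vartheta)}.$$
On $[0,s]$ we have $0\le u_s'\le10a$. Also $u_s(\vartheta s)=\vartheta^2s^2/2$ and $u_s(s)=\vartheta s^2/2$. The factors in the average are bounded as follows.

- The density of $z_i$ at $s$, its term in the sum, and the terms outside the sum together contribute at most $ce^{-\vartheta(a-s)^2/2}$.
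- A coordinate restricted only by $z_j\le s$ contributes at most
$$1+c\int_{\vartheta s}^se^{-u_s}\le1+cae^{-\vartheta^2\tau^2/2}=1+c/M.$$
The product of all such factors is bounded by a constant.
- A coordinate restricted to $[s-1/a,s]$ contributes at most $ce^{-\vartheta s^2/2}$.

Integrating over $s$, and then over $x$, bounds the regular part by
$$ce^{-\vartheta(a-\tau)^2/2}+cM\int_\tau^\infty e^{-\vartheta a^2/4-\vartheta(s-a/2)^2}\,ds.$$
If $\tau\ge a/2$, the second term is at most a constant times the first, since $Me^{-\vartheta\tau^2/2}\le1$. If $\tau<a/2$, then $\rho'\le C'/4$, and the second term is at most $cMe^{-C'/2}\le ce^{-E_{C'}(\rho')}$. In both cases the total is at most $ce^{-E'}$. ∎

### A.4 Proof of Theorem 2

By Lemma 7 and Markov's inequality, there is a realization in $\mathcal G$ for which at least $M/2=N$ indices satisfy $\mathsf w(B_i)\le ce^{-E'}$. Keep $N$ of these and set $f_i=\min\{1,(aq_i)_+\}$.

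The function $f_i$ equals one on $S_i^\circ$, vanishes off $S_i$, and satisfies $|\nabla f_i|\le3a\mathbf 1_{B_i}$ almost everywhere. By (8) and (9), for $c_0$ large,
$$\frac{\int|\nabla f_i|^k\,dp^*}{p^*(S_i^\circ)}\le ca^2e^{-E'}\le\frac\varepsilon2,\qquad k=1,2. \tag{11}$$
The $f_i$ are orthogonal in $L^2(p^*)$ and for the Dirichlet form. The min–max principle therefore gives $\lambda_N\le\varepsilon$.

Let $\nu_i$ be $p^*$ conditioned on $S_i^\circ$. If $x_0\in S_i^\circ$ and $x_t\notin S_i$, then $|f_i(x_t)-f_i(x_0)|=1$. For the stationary version of (1), the spectral theorem gives
$$\mathbb E|f_i(x_t)-f_i(x_0)|^2\le2t\int|\nabla f_i|^2dp^*.$$
For the stationary version of (2), the velocity is standard Gaussian and independent of the position at each time, so
$$\mathbb E|f_i(x_t)-f_i(x_0)|\le\int_0^t\mathbb E|\langle\nabla f_i(x_s),v_s\rangle|\,ds\le t\int|\nabla f_i|\,dp^*.$$
Dividing by $p^*(S_i^\circ)$ and using (11) proves both remaining claims. ∎

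## B Proofs for the coupling

### B.1 Proof of Lemma 6

The noise in (7) is additive, and the drift is Lipschitz on compact subintervals of $[0,T_1)$. Hence there is a unique nonanticipating solution on $[0,T_1)$ for every $\omega$.

Let $\delta=|Y^i-Y^j|$. The noise and $\bar Y$ cancel in the difference. Before $T_0$, (6) gives $(\delta(t)-\ell)_+\le De^{-mt}$, so $\delta(T_0)\le\ell+1$. On $[T_0,T_1)$, almost everywhere,
$$\delta'\le g_+(\delta)-\frac wr\,\delta,\qquad r'=g_+(r)-\frac wr\,r.$$
Since $g_+$ is Lipschitz, comparison gives $\delta\le r$.

It follows that $|s_i-s_j|$ and $|s_i|$ are at most $w/\sqrt2$. The particles therefore extend continuously to $T_1$, where they coincide, and they stay together afterward. Finally,
$$\int_0^T\frac{w^2}2\,dt=\frac12\int_0^{\ell+1}\frac{(2g_++\eta)^2}{g_++\eta}\,dr\le\frac12\int_0^{\ell+1}(4g_++\eta)\,dr=4C+\frac12.\qquad∎$$

### B.2 A testing inequality

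Let $\mathcal F_t$ be the filtration of $\omega$.

**Lemma 8.** *Let $s,s'$ be bounded nonanticipating functionals. Let $\omega-\int s\,dt$ and $\omega-\int s'dt$ be Brownian motions under $\mathbb P$ and $\mathbb P'$, respectively. Suppose $\int_{t_1}^{t_2}|s-s'|^2dt\le\sigma^2$ for every path. Then for $A\in\mathcal F_{t_2}$, almost surely,*
$$\mathbb P(A\mid\mathcal F_{t_1})\le\Phi\big(\Phi^{-1}(\mathbb P'(A\mid\mathcal F_{t_1}))+\sigma\big).$$

*Proof.* Condition on $\mathcal F_{t_1}$. Append one more observation which, given the path, is $\mathcal N(0,1)$ under $\mathbb P'$ and $\mathcal N(\beta,1)$ under $\mathbb P$, where $\beta^2=\sigma^2-\int_{t_1}^{t_2}|s-s'|^2dt$.

By Girsanov's theorem, the log-likelihood ratio of the enlarged experiment is $Z-\sigma^2/2$. Under $\mathbb P'$, the variable $Z$ is the terminal value of a continuous martingale with total quadratic variation exactly $\sigma^2$. Hence $Z\sim\mathcal N(0,\sigma^2)$.

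The likelihood ratio thus has the same law as for testing $\mathcal N(\sigma,1)$ against $\mathcal N(0,1)$. The Neyman–Pearson lemma gives the claim. ∎

### B.3 Proof of Proposition 5

Put $\bar C=C+1/8$ and $b=\Phi^{-1}(1-1/M)\ge0$. Take any $C_1,C_2\ge0$ with $C_1+C_2=\bar C$. By Lemma 6 there is a deterministic time $t_1$ with
$$\int_0^{t_1}\frac{w^2}2\,dt\le4C_1,\qquad\int_{t_1}^T\frac{w^2}2\,dt\le4C_2.$$
The laws $\mathbb P_i$ of Section 4.2 are mutually equivalent, and $P_T(x_i,A_i^c)=\mathbb P_i(Y_T\notin A_i)$.

**Step 1: after $t_1$, at most one message is reliable.** Define
$$G_i=\big\{\mathbb P_i(Y_T\notin A_i\mid\mathcal F_{t_1})<\Phi(-\sqrt{C_2})\big\}\in\mathcal F_{t_1}.$$
Let $i\ne j$. On $G_i\cap G_j$, the event $\{Y_T\in A_i\}$ has conditional probability above $\Phi(\sqrt{C_2})$ under $\mathbb P_i$, and below $\Phi(-\sqrt{C_2})$ under $\mathbb P_j$. This contradicts Lemma 8 with $\sigma=2\sqrt{C_2}$. So the $G_i$ are disjoint up to null sets.

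**Step 2: the reliable message is often the wrong one.** Let $s_0(t)$ be the center of the smallest ball containing $s_1(t),\dots,s_M(t)$. It is a continuous function of these points and lies in their convex hull. Jung's theorem says that a Euclidean set of diameter $\delta$ lies in a ball of radius $\delta/\sqrt2$. Hence
$$\int_0^{t_1}|s_i-s_0|^2dt\le2C_1.$$

Let $\mathbb P_0$ be the law with drift $s_0$. The map $u\mapsto\Phi(\Phi^{-1}(u)+\sqrt{2C_1})$ is increasing and concave, and $\sum_i\mathbb P_0(G_i)\le1$. Lemma 8 and Jensen's inequality give
$$\frac1M\sum_i\mathbb P_i(G_i)\le\Phi(\sqrt{2C_1}-b).$$
By the definition of $G_i$, it follows that
$$\frac1M\sum_iP_T(x_i,A_i^c)\ge\Phi(b-\sqrt{2C_1})\;\Phi(-\sqrt{C_2}). \tag{12}$$

**Step 3: choice of the split.** If $b\ge\sqrt{2\bar C}$, take $C_1=\bar C$. Then (12) is at least $1/4$.

Otherwise take $C_1=\min\{2b^2,\bar C\}$. For $u\ge0$ we have $\Phi(-u)\ge e^{-u^2/2}/(c(1+u))$. So (12) is at least
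$$\frac1{cH}\exp\Big(-\big(\sqrt{C_1}-b/\sqrt2\big)^2-\frac{C_2}2\Big)=\frac1{cH}\,e^{-E_{\bar C}(b^2/2)}.$$
The same tail bound, applied to $\Phi(-b)=1/M$, gives $b^2/2\ge\log M-\log(c\sqrt H)$. The Lipschitz property of (4) completes the proof. ∎

## C From eigenvalues to codewords

### C.1 Two consequences of reflection coupling

The next lemma follows Chen and Wang (1997) and Eberle (2016). Its second part is an inequality of the type studied by Guillin et al. (2009).

**Lemma 9.** *There is a number $\Gamma\le cHe^{C/2}/m$ such that $\lambda_2\ge1/\Gamma$ and, for every $C^1$ probability density $h$ relative to $p^*$,*
$$W_1(hp^*,p^*)\le\Gamma\int|\nabla h|\,dp^*.$$

*Proof.* Under reflection coupling, (6) shows that the distance between two copies of (1) satisfies $dr_t\le g(r_t)\,dt+2\sqrt2\,dW_t$ until they meet. Here $W$ is a scalar Brownian motion. Define $\psi(0)=0$ and
$$\psi'(r)=\int_r^\infty s\exp\Big(\frac14\int_r^sg\Big)ds.$$
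Then $4\psi''+g\psi'=-4r$ and $\inf\psi'>0$. Moreover,
$$4\Gamma:=\sup\psi'\le e^{C/2}\Big(\frac{\ell^2}2+\frac4m+\ell\sqrt{2\pi/m}\Big).$$
Itô's formula gives
$$\mathbb E\psi(r_t)\le e^{-t/\Gamma}\psi(r_0),\qquad\int_0^\infty\mathbb Er_t\,dt\le\Gamma r_0.$$

Let $\varphi$ be bounded and 1-Lipschitz. The first bound gives $\mathrm{Var}_{p^*}(P_t\varphi)=O(e^{-2t/\Gamma})$. Such functions span a dense subspace, so $\lambda_2\ge1/\Gamma$.

The second bound shows that $u_t=\int_0^tP_s\varphi\,ds$ is $\Gamma$-Lipschitz. For compactly supported $h\in C^1$,
$$\int h(\varphi-P_t\varphi)\,dp^*=\int\langle\nabla h,\nabla u_t\rangle\,dp^*\le\Gamma\int|\nabla h|\,dp^*.$$
Let $t\to\infty$, remove the support condition with smooth cutoffs, and apply Kantorovich duality. ∎

### C.2 Proof of Theorem 3

For $N<4000$ the theorem follows from Lemma 9, because $E(\log N)\ge C/2-\log N$. Since $\lambda_N$ is nondecreasing and $E$ vanishes beyond $C$, we may assume $4000\le N\le4000e^C$. We may also assume $\lambda:=\lambda_N\le1$.

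**Step 1: the embedding.** Let $F=(f_1,\dots,f_N)$ consist of the first $N$ orthonormal eigenfunctions, with $f_1=1$. They are $C^1$ by elliptic regularity, and $|F|\ge1$. Define
$$\mathbf n=\frac F{|F|},\qquad \mu=\frac{|F|^2}N\,p^*.$$
Then $\mu$ is a probability measure, and for every unit vector $e$,
$$\mathbb E_\mu\langle\mathbf n,e\rangle^2=\frac1N,\qquad \mathbb E_\mu\frac{|\nabla F|^2}{|F|^2}\le\lambda. \tag{13}$$
We also have $|\mathbf n(y)-\mathbf n(x)|\le2|F(y)-F(x)|/|F(x)|$. So if $X_t$ solves (1) with $X_0\sim\mu$, then
$$\mathbb E|\mathbf n(X_T)-\mathbf n(X_0)|^2\le\frac4N\sum_{k\le N}2(1-e^{-\lambda_kT})\le8\lambda T. \tag{14}$$

**Step 2: labels.** Let $\alpha^2=c_1H$, with $c_1$ a large universal constant. For $X\sim\mu$ and an independent $Z\sim\mathcal N(0,I_N)$, call $\zeta=\alpha\mathbf n(X)+Z$ the label of $X$.

Given $\zeta$, the law $\mu_\zeta$ of $X$ has a density $h_\zeta\propto|F|^2e^{-|\zeta-\alpha\mathbf n|^2/2}$ relative to $p^*$. Using $|\nabla\mathbf n|\le|\nabla F|/|F|$ and (13),
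$$\mathbb E\int|\nabla h_\zeta|\,dp^*=\mathbb E|\nabla\log h_\zeta(X)|\le(2+\alpha)\,\mathbb E_\mu\frac{|\nabla F|}{|F|}\le2+\alpha.$$
Set $D=20(2+\alpha)\Gamma$. By Lemma 9,
$$\mathbb E\,W_1(\mu_\zeta,p^*)\le D/20. \tag{15}$$
Choose $T=m^{-1}\log(1+2D)+(\ell+1)^2$. Then $T\le cH\log(2\kappa)/m$.

**Step 3: decoding sets.** Draw $M=\lfloor N/1000\rfloor$ independent pairs $(X^j,\zeta_j)$ as in Step 2, with noises $Z_j$. The sets
$$A_i=\big\{y:\ \langle\zeta_i,\mathbf n(y)\rangle>\alpha/2>\langle\zeta_j,\mathbf n(y)\rangle\ \text{ for all }j\ne i\big\}$$
are disjoint. Put $\delta=512\lambda T+2Me^{-\alpha^2/2}$. Given the labels, call a point $x$ *good for $i$* if both of the following hold.

(a) $\langle\zeta_i,\mathbf n(x)\rangle\ge3\alpha/4$, and $\langle\zeta_j,\mathbf n(x)\rangle\le\alpha/4$ for all $j\ne i$.

(b) For $y\sim P_T(x,\cdot)$, the event $\max_j|\langle\zeta_j,\mathbf n(y)-\mathbf n(x)\rangle|\ge\alpha/4$ has probability at most $20\delta$.

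Such a point satisfies $P_T(x,A_i^c)\le20\delta$.

By (13), for $j\ne i$ the event $\langle\mathbf n(X^j),\mathbf n(X^i)\rangle>1/8$ has probability at most $64/N$. Hence $X^i$ violates (a) with probability at most
$$e^{-\alpha^2/32}+M\big(64/N+e^{-\alpha^2/128}\big)\le1/10.$$

Next take $y\sim P_T(X^i,\cdot)$. By (14), the increment $\mathbf n(y)-\mathbf n(X^i)$ has norm at most $1/8$, except with probability $512\lambda T$. It is independent of all the $Z_j$. When its norm is at most $1/8$, the event in (b) requires its inner product with some $Z_j$ to reach $\alpha/8$ in absolute value. This has probability at most $2Me^{-\alpha^2/2}$. By Markov's inequality, $X^i$ violates (b) with probability at most $1/20$.

**Step 4: nearby codewords.** By Step 3 and (15), we can fix labels for which
$$\frac1M\sum_i\Big[\mu_{\zeta_i}(\text{not good for }i)+\frac{W_1(\mu_{\zeta_i},p^*)}D\Big]\le\frac14.$$
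Draw $x^*\sim p^*$. Given $x^*$, draw each $x_i$ from an optimal coupling of $p^*$ and $\mu_{\zeta_i}$. The expected fraction of indices for which $x_i$ is not good for $i$, or $|x_i-x^*|>D$, is at most $1/4$.

Some realization therefore contains at least $3M/4\ge N/2000$ good points with pairwise distances at most $2D$. Proposition 5 applied to these points, together with the Lipschitz property of $E$, gives
$$20\big(512\lambda T+2Me^{-\alpha^2/2}\big)\ge\frac{e^{-E(\log N)}}{cH^{3/2}}.$$
We have $M\le4e^C$, $E\le C/2$ and $C\le H/4$. So for $c_1$ large, the term containing $\alpha$ is at most half of the right side. Dividing by $T$ proves the theorem. ∎

## D Proof of Corollary 4

The operator $-\Delta+\nabla U\cdot\nabla$ on $L^2(p^*)$ is unitarily equivalent to $-\Delta+|\nabla U|^2/4-\Delta U/2$ on $L^2(dx)$. By (A1), $\Delta U\le d$ almost everywhere. By (A2) and (6), $|\nabla U(x)|\ge m(|x|-\ell)_+$.

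The Schrödinger potential is therefore at least $m^2|x|^2/8-\ell^2/4-d/2$. Comparison with the harmonic oscillator shows that the spectrum is discrete and that
$$\Sigma:=\sum_{k\ge1}e^{-\lambda_k}\le e^{\ell^2/4+d/2}\,(\sqrt2/m)^d.$$

For $k\ge2$, the average of the eigenfunction $f_k$ under $\hat p_n$ has mean zero and variance $1/n$. Expanding in eigenfunctions gives
$$\mathbb E\,\chi^2(\hat p_nP_t\,\|\,p^*)=\frac1n\sum_{k\ge2}e^{-2\lambda_kt}.$$
The sum is at least $3ne^{-2\lambda_{3n+1}t}$. For $t\ge1/2$ it is at most $n-1+\Sigma e^{-(2t-1)\lambda_{n+1}}$. Hence
$$\frac1{2\lambda_{3n+1}}\le T(n)\le\frac12+\frac{\log\Sigma}{2\lambda_{n+1}}.$$
Theorems 2 and 3, with the Lipschitz properties of $E$ and $\widetilde E$, give the two claims. ∎
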